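# On the Price of Robustness in Bayesian Quadrature Optimization: Exact Minimax Regret and an Unavoidable Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision that is tuned on $n$ sampled contexts can be protected by optimizing its worst expected reward over a $\chi^2$ ball of radius $\rho$ around the empirical distribution. In this paper, we determine how many noisy evaluations this protection costs.

First, we show that the minimax regret with $K$ actions and $T\ge K$ evaluations is, up to absolute constants,
$$\min\Big\{T,\ \sqrt{KT\Big(1+\rho\log\Big(2+\frac{\min\{n,T/K\}}{1+\rho}\Big)\Big)}\Big\}$$
for every radius from the empirical mean to the worst context. The logarithm is necessary. With two actions, any fixed $\rho>0$ and many contexts, the optimal regret is $\sqrt{T\log T}$ rather than $\sqrt T$.

Second, we show that over long horizons the same rate holds in the unit ball of any strictly positive definite kernel.

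Third, we show that $\chi^2$ is the critical member of the Cressie–Read family. At a fixed radius, the cost of robustness is bounded for every finite exponent above $2$, logarithmic at $2$, and polynomial below $2$.

## 1 Introduction

Consider tuning a model by cross-validation. Each evaluation runs one configuration $x$ on one fold $w$ and returns a noisy score $f(x,w)$. The average over folds can be misleading, so one may prefer a configuration that still scores well after an adversary reweights the folds. Nguyen-Tang (2021, Chapter 3), based on Nguyen et al. (2020), formulates this task as distributionally robust Bayesian quadrature optimization (DRBQO). The adversary there is confined to a $\chi^2$ ball, a choice made mainly for convenience.

The radius of the ball controls how conservative the solution is. It also affects how hard the solution is to find. We ask the following question:

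> *By exactly what factor does the ball multiply the number of evaluations, and is there anything special about $\chi^2$?*

A variance calculation suggests the factor $1+2\rho$, which is the largest second moment of the adversary's importance weights. This guess is wrong. Suppose that a fraction $\alpha$ of the contexts is worse than the rest by $\Delta$. For small $\alpha$, the robust value drops by about $\Delta\sqrt{\rho\alpha}$, and detecting the drop takes about $1/(\alpha\Delta^2)$ evaluations. Both quantities depend only on $\alpha\Delta^2$. Rare severe failures and frequent mild failures are therefore equally harmful and equally hard to detect. We prove that a learner has to pay for each dyadic scale of $\alpha$ separately, and that this is the only additional cost.

Our contributions are:

- The minimax regret in all four parameters $K,T,n,\rho$, up to absolute constants (Theorem 1), and its counterpart in the kernel model of DRBQO (Corollary 1);
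- A lower bound showing that adaptive sampling cannot share its work across scales (Lemma 6), and an estimator that spends one budget per scale (Algorithm 1);
- A phase transition at $\chi^2$ among the Cressie–Read balls (Theorem 2).

## 2 Related Work

**Distributionally Robust Bayesian Optimization.** Nguyen-Tang (2021) bounds a Bayesian regret of posterior sampling by $\tilde O(\sqrt{T\gamma_T}+\gamma_T\sqrt{(1+\rho)n})$, where $\gamma_T$ is the information gain over action–context pairs. Kirschner et al. (2020) treat maximum mean discrepancy balls, and Husain et al. (2023) treat $\varphi$-divergences. Inatsu (2025) obtains Bayesian regret of order $\sqrt{T\gamma_T\log(Kn)}$ for a broad class of robustness measures. When the $Kn$ values of $f$ are unrelated and $T\ge Kn$, we have $\gamma_T\gtrsim Kn$, so bounds of this type give at best $\sqrt{nKT}$. At a fixed radius, we replace $n$ by $\log n$ and prove that this is optimal. Sharp logarithmic factors for non-robust kernel bandits are studied by Ma and Scarlett (2026).

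**Functionals of Many Noisy Means.** Wang et al. (2022) estimate means, quantiles, maxima and trimmed means in infinite-armed bandits. Their adaptive rates for the nonlinear functionals leave logarithmic factors undetermined. Maiti et al. (2026) estimate a Euclidean norm, but from arbitrary linear measurements. Jamieson et al. (2016) and Lee and Valiant (2021) prove lower bounds for adaptively sampled mixtures of coins, which are close to our construction at a single scale. The new element in our lower bound is that the costs of different scales add up.

**Multilevel Monte Carlo.** Multilevel estimators are used for nested risk estimation by Giles and Haji-Ali (2019) and for robust optimization by Levy et al. (2020). Our Lemma 1 is the debiasing method of Rhee and Glynn (2015) and Blanchet and Glynn (2015). We combine it with Russian roulette and the weights of Horvitz and Thompson (1952). Our outer loops adapt noisy convex search (Agarwal et al., 2011) and the analysis of MOSS (Audibert and Bubeck, 2009).

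## 3 Main Framework

### 3.1 Problem Setup

**Model.** Let $\mathcal X$ be a set of $K\ge2$ actions, and let $f:\mathcal X\times[n]\to[-1,1]$ be unknown. In round $i\le T$, the learner selects $(x_i,w_i)$ and observes $f(x_i,w_i)$ plus independent $\mathcal N(0,1)$ noise. We assume $T\ge K$ and write $N=n\wedge(T/K)$.

**Optimization goal.** Let $\hat{\mathbb E}$ denote the average over $w\in[n]$. For $q\in(1,\infty)$ and $c\ge1$, the robust value of $z\in[-1,1]^n$ is
$$G(z)=\min\Big\{\sum_wP_wz_w:\ P\text{ is a probability vector},\ \hat{\mathbb E}(nP_w)^q\le c^q\Big\}.$$
The feasible set is a Cressie–Read ball. The $\chi^2$ ball of DRBQO is the case $q=2$, $c^2=1+2\rho$. It is the whole simplex when $\rho=(n-1)/2$. We study the minimax cumulative $\rho$-regret
$$R^*_T=\inf_{\text{policies}}\ \sup_f\ \mathbb E\sum_{i=1}^T\Big[\max_xG(f(x,\cdot))-G(f(x_i,\cdot))\Big].$$

**Notations and conventions.** We put $p=q/(q-1)$, $\kappa=1\wedge(c-1)$ and
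$$\Lambda(u)=1+\rho\log\Big(2+\frac u{1+\rho}\Big).$$
Unless stated otherwise, constants in $\lesssim$ and $\asymp$ are absolute when $q=2$, and depend only on $q$ and $c$ when $q\ne2$.

### 3.2 Algorithmic Approach

We first estimate $G=G(z)$ for a single action. Assume $c>1$. By duality (Duchi and Namkoong, 2021, Lemma 1),
$$G=\max_{t\in\mathbb R}\theta(t),\qquad \theta(t)=t-c\,\psi(t)^{1/p},\qquad \psi(t)=\hat{\mathbb E}(t-z_w)_+^p. \tag{1}$$
Our budget for accuracy $\epsilon\in(0,1]$ will be of order $V(\epsilon)/\epsilon^2$, where
$$V(\epsilon)=\begin{cases}1,&p<2,\\ \Lambda\big(n\wedge(1+\rho)\epsilon^{-2}\big),&p=2,\\ (n\wedge\epsilon^{-p})^{1-2/p},&p>2.\end{cases}$$

To estimate $\psi(t)$, we would like to sample contexts in proportion to their contributions, which are unknown. Algorithm 1 examines each context at increasing precision and discards it at random as its apparent contribution shrinks. It uses a small constant $a\le1/32$ and a large constant $C_0$, both fixed in Section 5.

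---

**Algorithm 1: Evaluation of $\theta(t)$, given a rough estimate $\tau$ of $G$ and an accuracy $\epsilon$**

Set $s=(t-\tau+2\epsilon)/c$. If $cs<\epsilon/(32\kappa)$, return $-\infty$. Otherwise set
$$\eta=\frac{a\epsilon}c,\qquad b=\frac\epsilon{64},\qquad d=s\wedge\eta n^{1/(p\vee2)},\qquad D=n\eta^2s^{p-2},$$
$$\sigma_l=2^{-l},\qquad e_l=\sigma_l^p\,(1\wedge\sigma_l/b),\qquad \ell=\min\{l\ge0:\sigma_l\le s\}.$$
A *sample* of $w$ is $t$ minus the response to a query of $w$. Its law is $\mathcal N(Y_w,1)$, where $Y_w=t-z_w$.

If $p=2$ and $t>2$, draw $\lceil\eta^{-2}\rceil$ independent uniform contexts, multiply two samples of each, and let $\hat\psi$ be the average of these products. Otherwise, do the following independently for each $w$:

1. Draw $U$ uniformly from $(0,1)$, and set $\pi=1\wedge\big(\kappa(t+1)_+^p+s^p\big)/D$.
2. For $l=0,\dots,\ell$: if $U>\pi$, discard $w$. Otherwise let $\bar Y_l$ be the mean of $4^l$ new samples, and update
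$$\pi\leftarrow\pi\wedge\frac{\kappa(\bar Y_l+b)_+^p+\kappa e_l+s^p}{D}.$$
3. If $U\le\pi$ at the end, compute from new samples the estimate $X_w$ of $(Y_w)_+^p$ in Lemma 1, and add $X_w/(n\pi)$ to $\hat\psi$, which starts at $0$.

Return $y(t)=t-c\,\hat\psi_+^{1/p}$. If more than $C_0V(\epsilon)/\epsilon^2$ queries are requested, stop and return $-\infty$ instead.

---

Algorithm 2 maximizes $\theta$ with a constant number of evaluation points per accuracy level.

---

**Algorithm 2: Estimation of $G$ with accuracy $2^{-R}$ and failure probability $\delta$**

Set $\tau=0$ and $I=[-2,\,1+3/(c-1)]$. For $r=0,\dots,R-1$, with $\epsilon=2^{-r}$:

1. At each of $257$ equally spaced points $t$ spanning $I$, let $y(t)$ be the median of $\Theta(\log(2^{R-r}/\delta))$ calls to Algorithm 1.
2. Set $\tau=\max_ty(t)$. Let $H$ be the convex hull of the points with $y(t)\ge\tau-\epsilon/4$.
3. Replace $I$ by the interval of length $4|H|$ concentric with $H$.

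A round in which all values are $-\infty$ changes nothing. Return $\tau$.

---

An optimistic index policy, given in Step 4 of Section 5, allocates calls to Algorithm 2 among the actions.

### 3.3 Theoretical Analysis

**Theorem 1.** *For the $\chi^2$ ball, for all $T\ge K\ge2$, $n\ge1$ and $0\le\rho\le(n-1)/2$,*
$$R^*_T\asymp\min\big\{T,\ \sqrt{KT\,\Lambda(N)}\big\},$$
*with absolute constants.*

Thus robustness multiplies the number of evaluations by $\Lambda(N)$. This factor is bounded exactly when $\rho\log(2+N)$ is bounded. For $T\ge Kn$, the regimes are as follows.

| Radius | Minimax regret |
|---|---|
| $\rho\lesssim1/\log n$ | $\sqrt{KT}$ |
| $1/\log n\lesssim\rho\le\sqrt n$ | $\sqrt{\rho KT\log n}$ |
| $\sqrt n\le\rho\le(n-1)/2$ | $\sqrt{\rho KT\log(n/\rho)}$ |

The logarithm is absent at both ends, for the empirical mean and for the worst context. It also persists under the regularity assumption of DRBQO.

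**Corollary 1.** *Let $k\le1$ be a kernel whose Gram matrix on $\mathcal X\times[n]$ has smallest eigenvalue $\lambda>0$. Restrict $f$ to the unit ball of its reproducing kernel Hilbert space. There is an absolute constant $C$ such that, for $T\ge CK^2n\log(2n)/\lambda$ and $0\le\rho\le(n-1)/2$, the minimax regret is $\asymp\sqrt{KT\Lambda(n)}$.*

DRBQO encodes folds by one-hot vectors. Under a squared exponential kernel with a common length scale for these coordinates, $\lambda$ is bounded below independently of $n$.

The next theorem shows that the logarithm is not caused by nonlinearity alone.

**Theorem 2.** *Fix $q\in(1,\infty)$ and $c>1$. For all $T\ge K\ge2$ and $n\ge1$, with constants depending only on $q$ and $c$,*
$$R^*_T\asymp\sqrt{KT}\times\begin{cases}1,&q>2,\\ \sqrt{\log(1+N)},&q=2,\\ N^{1/q-1/2},&q<2.\end{cases}$$

*Proof sketch.* In Algorithm 1, a context that contributes little reaches level $l$ with probability at most proportional to $\sigma_l^p$, and then costs $\sigma_l^{-2}$ queries. The total cost is a geometric series unless $p=2$, in which case all scales cost the same. For the lower bound, a context gives substantial evidence at scale $\Delta$ only if the sum of its responses reaches size $1/\Delta$. Doob's inequality charges such excursions, over all scales together, to a single query budget. The full proofs are in Section 5.

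## 4 Conclusion

We have determined the minimax regret of $\chi^2$-robust quadrature optimization over finitely many actions up to absolute constants. It contains a logarithm of the number of contexts, which marks the boundary between divergences with bounded cost and divergences with polynomial cost. Our algorithm is designed to establish the rate, and its constants are large. Rates up to constants for continuous action spaces, and for the endpoint $q=\infty$ (conditional value at risk), are not settled here.

## 5 Proofs

Steps 1–4 prove the upper bounds, and Steps 5–6 prove the lower bounds.

### Step 1: An unbiased estimate for one context

**Lemma 1.** *Let $0<d\lesssim1$. From an expected number $\lesssim d^{-2}$ of independent $\mathcal N(Y,1)$ samples, one can compute $X$ with $\mathbb EX=Y_+^p$ and $\mathbb V X\lesssim d^2(Y_++d)^{2p-2}$.*

*Proof.* Let $\phi(y)=y_+^p$ and $r=p\wedge2$. Let $A_j$ be the mean of $2^j\lceil d^{-2}\rceil$ samples. For $j\ge1$, let $A_j',A_j''$ be the means of their two halves, and put
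$$D_j=\phi(A_j)-\tfrac12\phi(A_j')-\tfrac12\phi(A_j'').$$
Draw an independent $J\ge1$ with probabilities $\omega_j\propto2^{-j(1+r)/2}$, and return $X=\phi(A_0)+D_J/\omega_J$. The expected cost is $\lesssim d^{-2}$ because $r>1$.

On $(-\infty,M]$, the function $\phi'$ is $(r-1)$-Hölder with constant $\lesssim M_+^{p-r}$. Hence
$$|D_j|\lesssim|A_j'-A_j''|^r\big(Y_++|A_j'-Y|+|A_j''-Y|\big)^{p-r},$$
which gives $\mathbb ED_j^2\lesssim2^{-jr}d^2(Y_++d)^{2p-2}$. The mean value theorem gives $\mathbb E(\phi(A_0)-\phi(Y))^2\lesssim d^2(Y_++d)^{2p-2}$. Since $\sum_j2^{-jr}/\omega_j<\infty$, the variance bound follows. Finally, $\mathbb ED_j=\mathbb E\phi(A_j)-\mathbb E\phi(A_{j-1})$, so $\mathbb EX$ telescopes to $\phi(Y)$. ∎

### Step 2: Analysis of Algorithm 1

Let $g(t)=G-\theta(t)$ and $S(\epsilon)=\{t:g(t)\le\epsilon\}$. The function $\theta$ is concave, satisfies $\theta(t)\le t$, and has slopes in $[1-c,1]$. Therefore $S(\epsilon)$ is an interval, and
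$$|S(\epsilon)|\ge\epsilon+\frac\epsilon{c-1}\ge\frac\epsilon\kappa,\qquad |S(\epsilon/8)|\ge\frac{|S(\epsilon)|}8. \tag{2}$$
We call the middle half of $S(\epsilon/8)$ the *core*. We call the pair $(I,\tau)$ *$\epsilon$-valid* if
$$|\tau-G|\le\epsilon,\qquad S(\epsilon/8)\subseteq I,\qquad |I|\le4|S(\epsilon)|.$$
For $t\ge1$ we have $\theta(t)\le1-(c-1)(t-1)$. Thus $S(1)\subseteq[-2,1+3/(c-1)]$, and by (2) the initial pair of Algorithm 2 is $1$-valid.

**Lemma 2.** *Let $\epsilon\le1$, let $(I,\tau)$ be $\epsilon$-valid, and let $t\in I$. For suitable $a$ and $C_0$, with probability at least $0.8$, Algorithm 1 returns a value such that*
$$y(t)\le\theta(t)+\frac{\epsilon+g(t)}{32},\qquad\text{and, if $t$ is in the core,}\quad y(t)\ge\theta(t)-\frac{\epsilon+g(t)}{32}. \tag{3}$$

*Proof.* Write $g=g(t)$ and $u=\psi(t)^{1/p}$, so that $cu=t-G+g$.

If $t$ is in the core, then $t\pm\epsilon/(32\kappa)\in S(\epsilon/8)$ by (2). It follows that $t-\epsilon/(32\kappa)\ge G-\epsilon/8\ge\tau-2\epsilon$, so $t$ passes the initial test. Also $t+2b\in S(\epsilon/8)$, so $c\,\psi(t+2b)^{1/p}\le t+2b-G+\epsilon/8\le cs$. That is,
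$$\psi(t+2b)\le s^p\quad\text{on the core.} \tag{4}$$

The value $-\infty$ always satisfies the first inequality in (3). We may therefore assume that $cs\ge\epsilon/(32\kappa)$. Since $|\tau-G|\le\epsilon$, we then have
$$s\ge\eta,\qquad s\le u+3\epsilon/c,\qquad u/s\le1+32g/\epsilon. \tag{5}$$

Ignore the query cap for now. We will show that $\hat\psi$ is unbiased, that
$$\mathbb V\hat\psi\lesssim\eta^2(1+g/\epsilon)^2(u+s)^{2p-2} \tag{6}$$
with a constant independent of $a$, and that the expected cost on the core is $\lesssim V(\epsilon)/\epsilon^2$.

If $p=2$ and $t>2$, then every $Y_w$ is positive. Each product has mean $\psi(t)$ and variance $\lesssim t^2\lesssim u^2$, and the cost is $\lesssim(1+\rho)/\epsilon^2$. All three claims follow.

In the remaining cases $t\lesssim1$ and $s\lesssim1$. For $p\ne2$, this holds because $I$ meets $S(1)$ and $|I|\le4|S(1)|$.

**(a) Inclusion probabilities.** Fix $w$ and write $Y=Y_w$. Imagine that all $\bar Y_l$ are drawn in advance, and let $\pi_w$ be the resulting final value of $\pi$. Since $\pi$ never increases, $w$ contributes exactly when $U\le\pi_w$. Hence $\hat\psi$ is unbiased. We claim that
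$$\mathbb E[1/\pi_w]-1\lesssim\frac D{\kappa Y_+^p+s^p}. \tag{7}$$

This is immediate if $Y\le0$. Otherwise put $Y'=Y+b$ and $v_l=Y'/\sigma_l$. The numerator in line 1 is at least $\kappa Y^p+s^p$. So is the numerator at each level with $v_l\le1$, because $e_l=\sigma_l^p\ge Y^p$ there.

At a level with $v_l>1$, we have $\bar Y_l+b\ge Y'/2$ except with probability at most $e^{-v_l^2/8}$. In any event $e_l\ge(Y')^pv_l^{-p-1}$. The expected largest reciprocal of a numerator is therefore at most
$$\frac{2^p+\sum_{l:v_l>1}v_l^{p+1}e^{-v_l^2/8}}{\kappa Y^p+s^p}.$$
The sum is bounded because $v_l$ doubles at each level. This proves (7).

**(b) Variance.** The contributions are independent, and that of $w$ has variance $n^{-2}\{\mathbb VX_w+(\mathbb E[1/\pi_w]-1)\mathbb EX_w^2\}$. By Lemma 1, (7) and $d\le s$,
$$\mathbb V\hat\psi\lesssim\frac{d^2}n\,\hat{\mathbb E}(Y_++s)^{2p-2}+\eta^2s^{p-2}\,\hat{\mathbb E}\frac{(Y_++s)^{2p}}{\kappa Y_+^p+s^p}. \tag{8}$$

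The first term is at most $\eta^2(u+s)^{2p-2}$. For $p\le2$, this follows from Jensen's inequality and $d^2\le n\eta^2$. For $p>2$, it follows from $\max_w((Y_w)_++s)\le n^{1/p}(u+s)$ and $d^2\le n^{2/p}\eta^2$.

If $p\ne2$, then $\kappa$ is a constant, so the second term is $\lesssim\eta^2s^{p-2}(u+s)^p$. Together with (5), this gives (6).

If $p=2$, we need a bound that is uniform in $\kappa$. Let $u'=\psi(t+u)^{1/2}$. Then
$$u'^2\le\hat{\mathbb E}(Y_++u)^2=4u^2-\hat{\mathbb E}(Y_+-u)^2.$$
On the other hand, $\theta(t+u)\le\theta(t)+g$ gives $u'\ge u+(u-g)/c$. Since $1-1/c\le\kappa$,
$$\hat{\mathbb E}(Y_+-u)^2\le4u(2u-u')\le4u(\kappa u+g/c).$$
We split the contexts according to whether $Y>2u$, in which case $Y^2\le4(Y-u)^2$. This yields
$$\hat{\mathbb E}\frac{Y_+^4}{\kappa Y_+^2+s^2}\le\frac{4u^4}{s^2}+16u^2+\frac{16ug}{c\kappa}\lesssim(1+g/\epsilon)^2(u+s)^2,$$
where we used (5) and $1/(c\kappa)\le32s/\epsilon$. Substituting into (8) proves (6).

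**(c) Cost on the core.** Write $\bar Y_l=Y+\sigma_l\xi$, with $\xi$ standard normal. Then
$$(\bar Y_l+b)_+\le(Y+2b)_++(\sigma_l\xi-b)_+,\qquad \mathbb E(\sigma_l\xi-b)_+^p\lesssim e_l.$$
By (4), the expected fraction of contexts remaining after level $l$ is $\lesssim1\wedge(s^p+\kappa e_l)/D$. The same bound holds before level $l$, since $e_0=1$ and $e_{l-1}\lesssim e_l$. We also have $e_\ell\le s^p$ and $\sum_{l\le\ell}4^l\lesssim s^{-2}\le d^{-2}$. The expected cost is thus at most a constant times
$$\frac n{d^2}\Big(1\wedge\frac{s^p}D\Big)+\sum_{l=0}^\ell\frac n{\sigma_l^2}\Big(1\wedge\frac{\kappa e_l}D\Big). \tag{9}$$

The first term is at most $\eta^{-2}$ if $d=s$ or $p\le2$. Otherwise it is at most $n^{1-2/p}\eta^{-2}$, and $d<s\lesssim1$ forces $n\lesssim\eta^{-p}$. For the sum in (9), there are three cases.

- If $p<2$, it is at most $\eta^{-2}\sum_{l\le\ell}(s/\sigma_l)^{2-p}\lesssim\eta^{-2}$.
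- If $p>2$, its terms are at most $n\sigma_l^{-2}\wedge\sigma_l^{p-2}\eta^{-p}$, because $s\ge\eta$. The two geometric sequences meet at $\sigma=\eta n^{1/p}$. Since $\sigma_l\le1$, the sum is $\lesssim\eta^{-2}(n\wedge\eta^{-p})^{1-2/p}$.
- If $p=2$, its terms equal $\eta^{-2}\min\{n\eta^2/\sigma_l^2,\ \kappa,\ \kappa\sigma_l/b\}$. The levels outside $b<\sigma_l<\eta\sqrt{n/\kappa}$ contribute $\lesssim\kappa\eta^{-2}$ in total. Each other level contributes $\kappa\eta^{-2}$, and their number is $\lesssim\log(1/\kappa)+\log(2+\min\{\epsilon^{-2},n/c^2\})$.

In the last case, we use $\kappa\log(1/\kappa)\le1$, $c^2\asymp1+\rho$ and $c^2\kappa\lesssim\rho$. In every case, (9) is $\lesssim V(\epsilon)/\epsilon^2$, with a constant that depends on $a$.

**(d) Accuracy.** Let $h=(\epsilon+g)/c$. By (5), (6) and Chebyshev's inequality, with probability at least $0.9$,
$$|\hat\psi-u^p|\lesssim a\,h\,(u+h)^{p-1}.$$
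For $A\ge B\ge0$ we have $A^p-B^p\ge(A-B)A^{p-1}$. Thus $|\hat\psi_+^{1/p}-u|>h/32$ would force $|\hat\psi-u^p|\gtrsim h(u+h)^{p-1}$. We fix $a$ small enough to exclude this, and obtain $|y(t)-\theta(t)|\le(\epsilon+g)/32$.

We then fix $C_0$ so that, by Markov's inequality, the cap is reached on the core with probability at most $0.1$. Reaching the cap cannot violate the first inequality in (3). ∎

### Step 3: Analysis of Algorithm 2

**Lemma 3.** *For $\epsilon=2^{-R}$ and $\delta\le1/2$, one can estimate $G$ within $\epsilon$, with probability at least $1-\delta$, using $\lesssim V(\epsilon)\epsilon^{-2}\log(1/\delta)$ queries.*

*Proof.* If $\rho=0$, then $G$ is the mean, and it suffices to average queries at uniform contexts. Otherwise we use Algorithm 2. Since $V$ is non-increasing, its cost is
$$\lesssim V(2^{-R})\sum_{r<R}4^r\log(2^{R-r}/\delta)\lesssim V(2^{-R})\,4^R\log(1/\delta).$$

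Suppose that round $r$ starts from an $\epsilon$-valid pair, where now $\epsilon=2^{-r}$. By Lemma 2 and Hoeffding's inequality, all the medians satisfy (3) except with probability $\delta2^{r-R}$. It suffices to show that the new pair is then $\epsilon/2$-valid.

Put $\zeta=|S(\epsilon/8)|$. By (2), $|I|\le32\zeta$, so the grid has mesh at most $\zeta/8$. The grid points in the core therefore span an interval of length at least $\zeta/4$, and every point of $S(\epsilon/8)$ is within $3\zeta/8$ of that interval.

By (3), every grid point has $y\le G+\frac1{32}\epsilon-\frac{31}{32}g$, and every grid point in the core has $y\ge G-\frac{41}{256}\epsilon$. Hence the new $\tau$ is within $\epsilon/2$ of $G$, and all grid points in the core lie in $H$. It follows that the new $I$ contains $S(\epsilon/8)$.

Finally, each retained point has $\frac{31}{32}g\le\frac{113}{256}\epsilon$. Thus $H\subseteq S(\epsilon/2)$, and the new $I$ has length at most $4|S(\epsilon/2)|$. ∎

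### Step 4: From estimation to regret

A union bound over the actions would lose a factor $\sqrt{\log K}$. The following policy avoids it.

**Lemma 4.** *For every $\epsilon=2^{-R}\le1$, we have $R^*_T\lesssim T\epsilon+KV(\epsilon)/\epsilon$.*

*Proof.* The case $R=0$ is trivial, so let $R\ge1$ and $V=V(\epsilon)$.

A *run* for an action with robust value $G$ starts from $\tau_0=0$ and makes $R$ calls to Lemma 3, each padded to use at least one query. Call $j$ has accuracy $2^{-j}$ and failure probability $8^{j-R}/2$. Its output is projected onto $[\tau_{j-1}-3\cdot2^{-j},\tau_{j-1}+3\cdot2^{-j}]$ to give $\tau_j$. The first $j$ calls cost $\lesssim V4^j(R-j+1)$.

Let $J\le R$ be the number of calls before the first failure, and put $B=4\cdot2^{-J}$. No projection is active up to call $J$, and all later calls together move the estimate by at most $3\cdot2^{-J}$. Therefore
$$|\tau_j-G|\le2^{-j}\vee B,\qquad |\tau_R-G|\le B,\qquad \mathbb EB^2\le16\epsilon^2+\sum_{j<R}16\cdot4^{-j}\,\frac{8^{j+1-R}}2\le80\epsilon^2.$$

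After $j<R$ calls of its first run, an action has index $\tau_j+2^{-j}$. Once it has completed one or more runs, its index is the average of their final values. The policy repeatedly advances an action of largest index, by one call during its first run and by a whole run afterwards. It stops after $T$ queries.

Generate all runs in advance. For a given action, their error bounds $B_1,B_2,\dots$ are i.i.d. The index of a fixed optimal action never falls more than $W=\sup_i(B_1+\dots+B_i)/i$ below its value. Doob's inequality for reverse martingales gives $\mathbb EW\le18\epsilon$. Thus the actions with gap at most $72\epsilon\vee2W$ contribute $\lesssim T\epsilon$ to the regret.

Consider an action with gap $\Gamma>72\epsilon$. On the event $\Gamma>2W$, it is never advanced once its index is at most $\Gamma/2$ above its own value. For this action, let
$$\nu=\min\{i\ge1:B_1+\dots+B_i\le i\Gamma/4\}.$$
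The partial sums of $\Gamma/4-B_i$ are at most $\Gamma/4$ up to time $\nu$. Wald's identity gives $(\Gamma/4-\mathbb EB)\,\mathbb E\nu\le\Gamma/4$, and so $\mathbb E[\nu-1]\le72\epsilon/\Gamma$.

If $\nu=1$, the action is not advanced beyond the first call $j$ with $2^{-j}\le\Gamma/4$. This costs $\lesssim V\Gamma^{-2}\log(\Gamma/\epsilon)\le V/(\Gamma\epsilon)$ queries. If $\nu\ge2$, the action makes at most $2(\nu-1)$ runs, at expected cost $\lesssim(\epsilon/\Gamma)V\epsilon^{-2}$. Multiplying by $\Gamma$, each such action contributes $\lesssim V/\epsilon$. ∎

*Proof of the upper bounds.* Let $V_*$ equal $1$, $\Lambda(N)$ or $N^{1-2/p}$, according as $p<2$, $p=2$ or $p>2$. If $KV_*\ge T$, we use $R_T^*\le2T$. Otherwise let $\epsilon$ be the smallest power of two that is at least $\sqrt{KV_*/T}$.

We check that $V(\epsilon)\lesssim V_*$. For $p=2$, we have $V_*\gtrsim1+\rho$, so $(1+\rho)\epsilon^{-2}\lesssim T/K$. For $p>2$, either $N=n$ or $\epsilon^{-p}\le T/K$. Lemma 4 now gives $R_T^*\lesssim\sqrt{KTV_*}$. Note that $1-2/p=2/q-1$. ∎

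### Step 5: Hiding bad contexts

We call a prior $\Pi$ on $[-1,0]^n$ *$m$-hidden* if, for every algorithm making $m$ queries, the laws of the transcript under $z=0$ and under $z\sim\Pi$ are within total variation $1/4$.

**Lemma 5 (One scale).** *Let $\alpha\in\{1/n,\dots,1\}$, let $A$ be a uniform subset of size $\alpha n$, and put $\Delta=1\wedge(16\alpha m)^{-1/2}$. The law of $-\Delta1_A$ is $m$-hidden.*

*Proof.* For fixed $A$, the Kullback–Leibler divergence of the null law from the alternative is $\Delta^2/2$ times the null expected number of queries in $A$. Its average over $A$ is $\alpha\Delta^2m/2\le1/32$. The claim follows from Pinsker's and Jensen's inequalities. ∎

**Lemma 6 (Many scales).** *Let $q=2$, $\beta=10^{-3}$ and $L=\lfloor\log_{64}((n\wedge m)/c^2)\rfloor\ge4$. There is an $m$-hidden prior under which, almost surely,*
$$G(z)\le-\sqrt{\beta\rho L/m}\qquad\text{and}\qquad\sum_wz_w^2\le2\beta Ln/m.$$

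*Proof.* For $l=1,\dots,L$, put
$$\alpha_l=4^{-L-l}/c^2,\qquad \Delta_l^2=\frac{\beta L}{\alpha_lm}.$$
Then $\alpha_l(n\wedge m)\ge4^L$, $\Delta_l\le1$ and $\alpha_l^2\Delta_l^2m=\alpha_l\beta L\le\beta$. Choose $l$ uniformly, put each context in $A$ independently with probability $\alpha_l$, and let $z=-\Delta_l1_A$. All expectations over transcripts below are taken under $z=0$.

Let $N_w(i)$ count the queries of $w$ among the first $i$, and let $Z_w(i)$ be minus the sum of their responses. Each $Z_w$ is a martingale with $\mathbb EZ_w(m)^2=\mathbb EN_w(m)$. With $Z_w^*=\max_{0\le i\le m}Z_w(i)$, Doob's inequality gives
$$\sum_w\mathbb E(Z_w^*)^2\le4m. \tag{10}$$

Fix $l$, and write $\alpha=\alpha_l$ and $\Delta=\Delta_l$. The likelihood ratio at this scale is
$$\mathcal L=\prod_w\big(1-\alpha+\alpha M_w(m)\big),\qquad M_w(i)=e^{\Delta Z_w(i)-\Delta^2N_w(i)/2}.$$
We say that $w$ *crosses* if $Z_w^*\ge1/\Delta$. Let $M_w'$ be the value of $M_w$ at the first crossing, or at time $m$ if there is none.

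Before crossing, $M_w\le e$. Each query therefore changes at most one of the stopped martingales, by an increment of conditional variance at most $e^2(e^{\Delta^2}-1)\le13\Delta^2$. Hence
$$\mathbb E\Big(\sum_w(M_w'-1)\Big)^2\le13\Delta^2m,\qquad \sum_w\mathbb E(M'_w-1)^2\le13\Delta^2m. \tag{11}$$

For a standard normal $\xi$ and $h>0$, the law of $\xi-h$ given $\xi\ge h$ is stochastically smaller than that of $|\xi|$. Applying this to the overshoot at the crossing gives
$$\mathbb E\big[M_w'1\{w\text{ crosses}\}\big]\le e\,\mathbb Ee^{|\xi|}\,\mathbb P(w\text{ crosses})\le9\,\mathbb P(w\text{ crosses}). \tag{12}$$

For a context that does not cross, we use $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$. For a context that crosses, the logarithm of its factor is at least $\log(1-\alpha)\ge-2\alpha=\alpha(M_w'-1)-\alpha(M_w'+1)$. Summing over contexts,
$$-\log\mathcal L\le-\alpha\sum_w(M_w'-1)+\alpha^2\sum_w(M_w'-1)^2+\alpha\sum_w(M_w'+1)1\{w\text{ crosses}\}.$$
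The total variation at scale $l$ is $\mathrm{TV}_l=\mathbb E(1-\mathcal L)_+\le\mathbb E(-\log\mathcal L)_+$. By (11) and (12),
$$\mathrm{TV}_l\le\sqrt{13\beta}+13\beta+10\,\alpha_l\sum_w\mathbb P(Z_w^*\ge1/\Delta_l).$$

The last term can be large at one scale, but not on average. The numbers $\Delta_l^{-2}$ form a geometric sequence of ratio $1/4$, so (10) gives
$$\frac1L\sum_l\alpha_l\sum_w\mathbb P(Z_w^*\ge1/\Delta_l)=\frac\beta m\sum_w\mathbb E\sum_l\Delta_l^{-2}1\{\Delta_l^{-1}\le Z_w^*\}\le\frac\beta m\cdot\frac43\cdot4m.$$
The average of $\mathrm{TV}_l$ is thus at most $\sqrt{13\beta}+67\beta<0.2$.

Given $l$, we now condition on $\alpha n/2\le|A|\le2\alpha n$. By Chebyshev's inequality, this changes the prior by at most $4/(\alpha n)\le1/64$ in total variation. The conditioned prior is $m$-hidden and satisfies the norm bound.

Finally, let $P$ be the mixture of the uniform law on $A$, with weight $\sqrt{\rho\alpha}\le1$, and the uniform law on $[n]$. Then
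$$\hat{\mathbb E}(nP_w)^2=1+\rho\alpha\,(n/|A|-1)\le1+2\rho.$$
Hence $G(z)\le-\Delta\sqrt{\rho\alpha}=-\sqrt{\beta\rho L/m}$. ∎

### Step 6: From hidden priors to regret

**Lemma 7.** *Let $m=\lfloor3T/(2K)\rfloor$. If an $m$-hidden prior $\Pi$ has $G(z)\le-\epsilon$ almost surely, then $R_T^*\ge T\epsilon/48$.*

*Proof.* Draw all $K$ rows of $f$ independently from $\Pi$. Fewer than $2K/3$ actions can be played more than $m$ times. Hence some action $x$ is played at most $m$ times with probability at least $1/3$.

This event can be decided with $m$ queries to row $x$, by simulating the other rows. After row $x$ is replaced by zero, the event therefore still has probability at least $1/3-1/4=1/12$. On it, the regret is at least $(T-m)\epsilon\ge T\epsilon/4$. ∎

*Proof of the lower bounds.* We have $m\asymp T/K$, and so $n\wedge m\asymp N$.

For Theorem 1, apply Lemma 5 with $\alpha=\lceil n/c^2\rceil/n\le2/c^2$. The uniform law on $A$ belongs to the ball, so $-G=\Delta\gtrsim1\wedge\sqrt{(1+\rho)/m}$. If $L<4$ in Lemma 6, then $\Lambda(N)\lesssim1+\rho$, and this prior suffices. Otherwise $L\asymp\log(2+N/(1+\rho))$, and the better of the two priors has $-G\gtrsim1\wedge\sqrt{\Lambda(N)/m}$. Lemma 7 completes the proof of Theorem 1.

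For Theorem 2, the case $q=2$ is Theorem 1 with $\rho=((c^2\wedge n)-1)/2$. For $q>2$, use Lemmas 5 and 7 with $\alpha=1$.

For $q<2$, use $\alpha=\lceil n/m\rceil/n\asymp1/N$, so that $\Delta=(16\alpha m)^{-1/2}$. Mix the uniform law on $A$, with weight $\kappa\alpha^{1/p}$, with the uniform law on $[n]$. By the triangle inequality, the mixture $P$ satisfies $(\hat{\mathbb E}(nP_w)^q)^{1/q}\le1+\kappa\le c$. Hence
$$-G\ge\kappa\alpha^{1/p}\Delta\asymp N^{1/q-1/2}/\sqrt m,$$
and Lemma 7 applies. ∎

*Proof of Corollary 1.* Functions in the unit ball are bounded by $1$, so the upper bound of Theorem 1 applies. Conversely, any table of values has an interpolant with squared norm at most $\lambda^{-1}\sum_{x,w}f(x,w)^2$. For the priors in Lemmas 5 and 6, this is
$$\lesssim\frac{Kn\log(2n)}{\lambda m}\lesssim\frac{K^2n\log(2n)}{\lambda T}.$$
For large $C$, all instances used in the lower bound thus lie in the unit ball. Since $\lambda\le1$ and $\Lambda(n)\le2n$, we also have $N=n$ and $K\Lambda(n)\le T$. ∎
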